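# Sublinearly many evaluations per Newton step for nonlinear systems that are well conditioned in an ℓp norm, p ≠ 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study systems of $n$ nonlinear equations in $n$ unknowns when only function values can be computed. Begiato, Custódio and Gomes-Ruggiero proved that a hybrid of spectral residual and Newton-GMRES steps drives the residual to zero if the Jacobian is Lipschitz continuous and uniformly invertible around a level set. One Newton direction of their method can cost $n$ evaluations.

We add a randomized multisecant phase and obtain, under the same assumptions on the system, global and Q-quadratic convergence of the iterates. Suppose also that the condition number of the Jacobian in some $\ell_p$ norm is at most $\kappa$ on the level set. Then an iteration costs $O(\kappa^2 n^{\alpha}\log^3 n)$ expected evaluations, plus logarithmic terms, where $\alpha=2\min\{1/p,1-1/p\}$. For $p=1$ or $p=\infty$ and bounded $\kappa$, this is polylogarithmic in $n$. No sparsity, symmetry or monotonicity is assumed, and the method knows neither $p$ nor $\kappa$.

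The exponent $\alpha$ is optimal for every $p$. Deterministic methods need $\Omega(\sqrt n)$ evaluations even when all the $\ell_p$ condition numbers are at most 25. All results assume exact arithmetic and count only function evaluations.

**Keywords:** Nonlinear equations; derivative-free methods; inexact Newton; multisecant methods; evaluation complexity; randomized algorithms.

## 1 Introduction

We consider the problem

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$

where $n\ge2$ and $F$ is continuously differentiable. The Jacobian $J$ cannot be accessed, and the cost of a method is the number of times it evaluates $F$.

Inexact Newton methods [7] move from $x_k$ along a direction $d_k$ for which

$$\|J(x_k)d_k+F(x_k)\|\le\eta_k\|F(x_k)\|. \tag{2}$$

Such a direction can be computed by GMRES, with one finite difference in place of each Jacobian-vector product [15, 17]. Spectral residual methods such as DFSANE [18] move along $\pm F(x_k)$. They are cheaper, but they can stall away from a solution.

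Begiato, Custódio and Gomes-Ruggiero [2] combined the two ideas in a method called H2P. Their main result [2, Theorem 2] assumes that $J$ is Lipschitz continuous and has a bounded inverse on a convex set containing a uniform neighborhood of a level set. With a further condition on the tolerances of the line search, it concludes that $F(x_k)\to0$. It gives no rate and no bound on the cost. It also relies on unrestarted GMRES, which may need $n$ evaluations and $n$ stored vectors for a single direction.

The number of Newton iterations is well understood. If $L$ is the Lipschitz constant of $J$ and $m$ bounds its inverse, a damped Newton method needs $O(m^2L\|F(x_0)\|+\log\log(1/\varepsilon))$ of them [20]. For large problems the obstacle is the factor $n$ in the cost of each iteration. Dereziński, Epperly and Meyer [8] showed that this factor cannot be avoided in general: without products with the transpose, even a randomized method needs $n/2$ evaluations to halve the residual of an orthogonal linear system.

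We show that, among the $\ell_p$ norms, only the Euclidean norm has this linear barrier. Put

$$\kappa_p(A)=\|A\|_p\|A^{-1}\|_p,\qquad \alpha(p)=2\min\Big\{\frac1p,\,1-\frac1p\Big\},\qquad \chi(A)=\min_{1\le p\le\infty}n^{\alpha(p)}\kappa_p(A)^2. \tag{3}$$

Each iteration of the proposed method has up to three phases:

1. a bounded number of evaluations is spent on H2P, whose GMRES solver may now be restarted;
2. a Newton direction is sought by a new randomized multisecant procedure, with increasing sample sizes;
3. a full finite-difference Jacobian is formed, but only if the cost of the second phase has reached order $n$.

Theorem 1 shows that the iterates converge globally and Q-quadratically under the assumptions that [2] makes on $F$. Up to logarithmic terms, the method meets the iteration bound of damped Newton, and an iteration costs

$$O\big(\min\{n,\ \chi(J(x_k))\log^3n\}\big)$$

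evaluations in expectation. In particular, the factor $n$ becomes $\log^3n$ when the Jacobian is well conditioned in the maximum norm or in the $\ell_1$ norm. Theorem 2 shows that $\alpha(p)$ cannot be lowered for any $p$. Theorem 3 shows that no deterministic method has a polylogarithmic bound. To our knowledge, a bound sublinear in $n$ under a conditioning assumption alone is new even for linear systems.

Section 2 fixes the assumptions and reviews related techniques. The multisecant procedure is described and analyzed in Section 3, and the hybrid method in Section 4. Section 5 contains the lower bounds, and Section 6 discusses limitations.

## 2 Derivative-free methods and the cost of a Newton direction

The symbol $\|\cdot\|$ denotes a *working norm*, which is any one of the $\ell_p$ norms, and also its induced matrix norm. It need not be the norm that attains the minimum in (3). We often use $\|v\|_\infty\le\|v\|_p\le n\|v\|_\infty$ and its consequence $\|A\|_\infty\le n\|A\|_p$. The matrix $|A|$ has entries $|A_{ij}|$. Constants hidden in $O(\cdot)$ are absolute, and arithmetic is exact.

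**Hypothesis 1** *Let $\mathcal L_0=\{x:\|F(x)\|\le\|F(x_0)\|\}$. There are $m>0$, $L\ge0$ and $r\in(0,\infty]$ such that, for every $x\in\mathcal L_0$, the matrix $J(x)$ is nonsingular, $\|J(x)^{-1}\|\le m$, and*

$$\|J(y)-J(x)\|\le L\|y-x\|\quad\text{whenever }\|y-x\|\le r.$$

For the Euclidean working norm, this follows from the assumptions of [2, Theorem 2]. It implies

$$\|F(x+v)-F(x)-J(x)v\|\le\tfrac L2\|v\|^2\qquad(x\in\mathcal L_0,\ \|v\|\le r). \tag{4}$$

Given $x\in\mathcal L_0$ and $\sigma>0$, one evaluation provides the approximate product

$$\mathcal A(v)=\frac{\|v\|}{\sigma}\Big(F\big(x+\sigma v/\|v\|\big)-F(x)\Big),\qquad\mathcal A(0)=0. \tag{5}$$

If $\sigma\le r$, then (4) gives

$$\|\mathcal A(v)-J(x)v\|\le\tfrac12L\sigma\|v\|\le\tfrac12mL\sigma\|J(x)v\|. \tag{6}$$

Good conditioning does not by itself help residual or Krylov methods. In the classical example, $F(x)=Sx-e_1$ with $S$ the cyclic shift, and $x_0=0$. Here $\kappa_p(S)=1$ for all $p$. If every trial point is a linear combination of earlier residuals, the $j$-th one lies in the span of $e_1,\dots,e_j$. The first component of the residual then equals $-1$ for all $j<n$. This applies to H2P with GMRES started at zero.

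Smaller costs are known under structural assumptions. Grapiglia and Chorobura [14] obtain $O(\log(1/\varepsilon))$ evaluations for strongly monotone systems. Sparse derivatives can be recovered from few evaluations, by grouping columns when the pattern is known [6] and by $\ell_1$ minimization when it is not [1]. In minimization, reusing finite-difference Hessians lowers the power of $n$ [9]. See [23] for bounds with a Jacobian oracle, and [5, 8, 16] for linear algebra without the transpose.

Our procedure borrows several ideas. It fits the inverse Jacobian to many secant pairs, as multisecant methods do [10]. The pairs are random, as in [13]. The fit is the $\ell_1$-penalized median regression of [3]. Several sparse approximate inverses are used in succession, as in [22], where the entries of the matrix are available. The new ingredient is the distribution of the secant pairs. It forces the *product* of the error operators to be small, even when no sparse matrix is close to the inverse.

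## 3 A sparse multisecant procedure for the Newton equation

In this section $A$ is a nonsingular matrix. We call a map $\mathcal A$ *$\delta$-accurate* if

$$\|\mathcal A(v)-Av\|_\infty\le\delta\|v\|_\infty/\|A^{-1}\|_\infty\quad\text{for all }v.$$

Throughout the paper,

$$q=3+\lceil2\log_2n\rceil .$$

Algorithm 3.1 builds matrices $H_1,\dots,H_q$ and uses them in turn to correct an approximate solution of $Ad=b$. Each $H_t$ is fitted to random errors that have survived the previous corrections.

**Algorithm 3.1** *Sparse Multisecant*

Input parameters: a map $\mathcal A$, $b\in\mathbb R^n$ and $K,\nu\in\mathbb N$.

1. Set $\theta=5\sqrt{q/K}$.
2. For $t=1,\dots,q$, do:

   (a) For $a=1,\dots,K$, draw new independent standard Gaussian vectors $g_0,\dots,g_{t-1}\in\mathbb R^n$. Set $z=g_0$ and, for $i=1,\dots,t-1$, replace $z$ by $2(z-H_i\mathcal A(z))+g_i$. Store $\tilde z^a=z$ and $\tilde y^a=\mathcal A(z)$.

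   (b) Set $w_i=\frac1K\sum_a|\tilde y_i^a|$ for $i=1,\dots,n$.

   (c) For $j=1,\dots,n$, take as row $j$ of $H_t$ a minimizer $\beta\in\mathbb R^n$ of
   $$\frac1K\sum_{a=1}^K|\beta^\top\tilde y^a-\tilde z_j^a|+\theta\sum_{i=1}^nw_i|\beta_i|. \tag{7}$$

3. Set $d=0$. Repeat the following sweep $\nu$ times: for $t=1,\dots,q$, replace $d$ by $d+H_t(b-\mathcal A(d))$.
4. Return $d$.

**Remark 1** The algorithm calls $\mathcal A$ at most $Kq^2+\nu q$ times. Problem (7) is a linear program, and we fix any rule for selecting its solution. Minimizing the penalty with the $K$ values $\beta^\top\tilde y^a$ held fixed shows that some solution has at most $K$ nonzero entries. With that choice, all the matrices fit in $O(nKq)$ numbers. □

### 3.1 Convergence Analysis

For a centered Gaussian variable or vector $z$, let $\operatorname{sd}(z)$ be its standard deviation, taken componentwise. Lemma 3.1 is a standard estimate in high-dimensional statistics (see [21]). We prove it in order to fix the constants.

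**Lemma 3.1** *Let $y^1,\dots,y^K$ be independent copies of a centered Gaussian vector $y\in\mathbb R^n$ with $\tau=\operatorname{sd}(y)>0$. Write $|v|_\tau=\sum_i\tau_i|v_i|$ and $\theta=5\sqrt{q/K}$. With probability at least $1-2e^{-2q}$,*

$$\Big|\frac1K\sum_a|v^\top y^a|-\sqrt{2/\pi}\,\operatorname{sd}(v^\top y)\Big|\le\theta|v|_\tau\quad\text{for all }v\in\mathbb R^n. \tag{8}$$

**Proof** Let $Z_+$ and $Z_-$ be the suprema over $|v|_\tau\le1$ of the difference in (8) and of its negative. Note that $\mathbb E|v^\top y|=\sqrt{2/\pi}\operatorname{sd}(v^\top y)$. With independent random signs $\epsilon_a$, symmetrization and the contraction principle [4, Chapter 11] give

$$\mathbb EZ_\pm\le2\,\mathbb E\sup_{|v|_\tau\le1}\frac1K\sum_a\epsilon_av^\top y^a=\frac2{\sqrt K}\,\mathbb E\max_i\frac{|y_i|}{\tau_i}\le2\sqrt{\frac{2\ln(2n)}K}\le3\sqrt{\frac qK}.$$

Write each $y^a$ as a fixed linear image of a standard Gaussian vector. Since $\operatorname{sd}(v^\top y)\le|v|_\tau$, both $Z_\pm$ are $K^{-1/2}$-Lipschitz functions of the concatenation of these vectors. By Gaussian concentration [4, Theorem 5.6], each exceeds its mean by $2\sqrt{q/K}$ with probability at most $e^{-2q}$. ∎

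The next two inequalities are classical. They are the source of the exponent $\alpha(p)$.

**Lemma 3.2** *For $1\le p\le\infty$, any $n\times n$ matrix $B$ and any centered Gaussian vector $z$,*

$$\|\operatorname{sd}(Bz)\|_p\le\|B\|_p\|\operatorname{sd}(z)\|_p,\qquad\big\||B|\big\|_p\le n^{\alpha(p)/2}\|B\|_p.$$

**Proof** For $p<\infty$ we have $\mathbb E\|z\|_p^p=c_p\|\operatorname{sd}(z)\|_p^p$, where $c_p$ depends only on $p$. The same identity holds for $Bz$, and the first inequality follows. For $p=\infty$ it follows from $\operatorname{sd}(Bz)\le|B|\operatorname{sd}(z)$.

Every row of $B$ has dual norm at most $\|B\|_p$, so $\||B|v\|_p\le n^{1/p}\|B\|_p\|v\|_p$. Every column has $\ell_p$ norm at most $\|B\|_p$, so $\||B|v\|_p\le\|B\|_p\|v\|_1\le n^{1-1/p}\|B\|_p\|v\|_p$. ∎

Proposition 3.1 describes the effect of one fit, allowing for errors in the data.

**Proposition 3.1** *Let $z$ be a centered Gaussian vector with covariance $\Sigma\succeq I$, and put $y=Az$ and $\tau=\operatorname{sd}(y)$. Suppose that the vectors $y^a=Az^a$ satisfy (8) with $\theta\le1/10$, and that*

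$$|\tilde z_i^a-z_i^a|\le\theta,\qquad|\tilde y_i^a-y_i^a|\le\theta\tau_i\qquad\text{for all }i,a. \tag{9}$$

*Then the matrix $H$ computed in Steps 2(b) and 2(c) satisfies, componentwise,*

$$|H|\tau\le6|A^{-1}|\tau,\qquad\operatorname{sd}\big((I-HA)z\big)\le22\,\theta\,|A^{-1}|\tau. \tag{10}$$

**Proof** By (9) and by (8) with $v=e_i$, we have $|w_i-\sqrt{2/\pi}\,\tau_i|\le2\theta\tau_i$. Hence $\tau_i/2\le w_i\le\tau_i$.

Let $\beta$ and $\beta_*$ be the $j$-th rows of $H$ and $A^{-1}$, and put $\mu=|\beta_*|_\tau$. Since $\beta_*^\top y=z_j$, we have $\mu\ge\operatorname{sd}(z_j)\ge1$. By (9), the value of (7) at $\beta_*$ is at most $(\theta\mu+\theta)+\theta\mu\le3\theta\mu$. Both terms of (7) are therefore at most $3\theta\mu$ at $\beta$.

The bound on the second term gives $|\beta|_\tau\le6\mu$, which is the first claim. The bound on the first term, with (9), gives

$$\frac1K\sum_a|(\beta-\beta_*)^\top y^a|\le3\theta\mu+\theta|\beta|_\tau+\theta\le10\,\theta\mu.$$

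Apply (8) to $v=\beta_*-\beta$, for which $|v|_\tau\le7\mu$. We obtain $\operatorname{sd}(v^\top y)\le17\sqrt{\pi/2}\,\theta\mu\le22\,\theta\mu$. Finally, $v^\top y$ is component $j$ of $(I-HA)z$. ∎

We can now bound the residual returned by the procedure.

**Proposition 3.2** *Let $K\ge2\cdot10^5\chi(A)\,q$ and $G=n^6K$. Let $\mathcal A$ be $\delta$-accurate with $\delta\le G^{-q-2}$. With probability at least $3/4$, Algorithm 3.1 returns $d$ such that*

$$\|Ad-b\|\le\big(2^{-\nu}G+\delta G^{q+1}\big)\|b\|. \tag{11}$$

**Proof** Multiplying $A$, $\mathcal A$ and $b$ by a positive constant divides the minimizers of (7) by that constant and changes nothing else. We may therefore assume $\|A^{-1}\|_\infty=1$. Write $\chi=\chi(A)$ and let $p$ attain the minimum in (3). Then

$$1\le\|A\|_\infty\le n^2\sqrt\chi,\qquad22\,\theta\sqrt\chi\le\tfrac14. \tag{12}$$

*Exact samples.* Define

$$E_t=I-H_tA,\qquad\Sigma_1=I,\qquad\Sigma_{t+1}=4E_t\Sigma_tE_t^\top+I.$$

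Let $s_t$ be the vector of square roots of the diagonal entries of $\Sigma_t$. At stage $t$, let $z^a$ and $y^a=Az^a$ be the vectors that Step 2(a) would produce from the same Gaussian draws and the same $H_1,\dots,H_{t-1}$, with $A$ in place of $\mathcal A$. Conditionally on the earlier stages, the $z^a$ are independent with law $N(0,\Sigma_t)$.

By Lemma 3.1, inequality (8) holds at all $q$ stages, except with probability $2qe^{-2q}\le1/8$. At most $nKq^2\le G^3$ Gaussian numbers are drawn. All have modulus at most $G$, except with probability $2G^3e^{-G^2/2}\le1/8$. From now on we assume that both events occur.

*Induction on the stages.* We claim that, for $t=1,\dots,q$,

$$1+\|H_t\|_\infty(\|A\|_\infty+1)\le G/4,\qquad\|s_{t+1}\|_p\le2n^{1/p}. \tag{13}$$

The first inequality implies $\|E_t\|_\infty\le G/4$ and, for all $v$ and $\tilde v$,

$$\|\tilde v-H_t\mathcal A(\tilde v)-E_tv\|_\infty\le\tfrac G4\big(\|\tilde v-v\|_\infty+\delta\|v\|_\infty\big). \tag{14}$$

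Assume (13) for the stages before $t$. Since $\|s_1\|_p=n^{1/p}$, we have $\|s_t\|_p\le2n^{1/p}$ in all cases. Let $\tau=\operatorname{sd}(Az)$ for $z\sim N(0,\Sigma_t)$. Every row of $A$ has $\ell_1$ norm at least 1, because $AA^{-1}=I$ and the entries of $A^{-1}$ have modulus at most 1. As $\Sigma_t\succeq I$, it follows that

$$n^{-1/2}\le\tau_i\le2n\|A\|_\infty. \tag{15}$$

Consider one sample in Step 2(a). After $i$ updates, let $\xi_i$ be the maximum norm of the exact vector and $\rho_i$ that of its difference from the computed vector. Then $\xi_0\le G$, $\rho_0=0$ and, by (14),

$$\xi_i\le\tfrac G2\xi_{i-1}+G,\qquad\rho_i\le\tfrac G2(\rho_{i-1}+\delta\xi_{i-1}).$$

Thus $\xi_i\le G^{i+1}$ and $\rho_i\le\delta G^{i+1}$. Since $i\le q-1$,

$$\|\tilde z^a-z^a\|_\infty\le\delta G^q,\qquad\|\tilde y^a-y^a\|_\infty\le(\|A\|_\infty+2)\,\delta G^q\le\delta G^{q+1}.$$

Both quantities are at most $1/G\le\theta n^{-1/2}$. So (9) holds, and Proposition 3.1 applies.

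The first part of (10), with (15), gives $\|H_t\|_\infty\le12n^{3/2}\|A\|_\infty$. By (12), the left side of the first inequality in (13) is then at most $25n^6\chi\le G/4$.

The second part of (10), with Lemma 3.2 and (12), gives

$$\|\operatorname{sd}(E_tz)\|_p\le22\,\theta\,n^{\alpha(p)/2}\|A^{-1}\|_p\|A\|_p\|s_t\|_p\le\tfrac14\|s_t\|_p.$$

Componentwise, $s_{t+1}\le2\operatorname{sd}(E_tz)+1$. Hence $\|s_{t+1}\|_p\le\frac12\|s_t\|_p+n^{1/p}\le2n^{1/p}$, and (13) is proved.

*The product is a contraction.* Let $P=E_q\cdots E_1$. The recursion for $\Sigma_t$ gives $\Sigma_{q+1}\succeq4^qPP^\top$. Every row of $P$ therefore has Euclidean norm at most $2^{-q}\cdot2n$. Since $2^q\ge8n^2$,

$$\|P\|_\infty\le2^{1-q}n^{3/2}\le\tfrac14.$$

*The sweeps.* Let $d_*=A^{-1}b$, and suppose that a sweep starts at $d_*+e$. With exact products it would end at $d_*+Pe$, and after $i$ corrections its iterate would have maximum norm at most $G^i(\|d_*\|_\infty+\|e\|_\infty)$. By (14) and induction on $i$, the computed iterate differs from the exact one by at most $\delta G^i(\|d_*\|_\infty+\|e\|_\infty)$. As $\delta G^q\le1/4$, the error $e'$ after the sweep satisfies

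$$\|e'\|_\infty\le\tfrac12\|e\|_\infty+\delta G^q\|d_*\|_\infty.$$

After $\nu$ sweeps from $d=0$, we get $\|d-d_*\|_\infty\le(2^{-\nu}+2\delta G^q)\|d_*\|_\infty$. To obtain (11), use $\|d_*\|_\infty\le\|b\|$ and

$$\|Ad-b\|\le n\|A\|_\infty\|d-d_*\|_\infty\le\tfrac G2\|d-d_*\|_\infty.\qquad∎$$

## 4 A hybrid algorithm for systems of nonlinear equations

The quantities $\chi$, $m$, $L$ and $r$ are unknown. Algorithm 4.1 therefore works in *rounds*, doubling the sample size and reducing the difference step until a point is accepted. We write $R_k=\|F(x_k)\|$.

**Algorithm 4.1** *Multisecant Newton Step*

Input parameters: $k$, $x_k$ with $R_k>0$, $\eta_k\in(0,1/8]$ and $\sigma_0>0$.

1. Set $K=1$.
2. Set $\sigma=\sigma_0\eta_k2^{-k-Kq}$ and define $\mathcal A$ by (5) at $x=x_k$.
3. If $Kq^2<n$, compute $d$ by Algorithm 3.1 with $b=-F(x_k)$ and $\nu=Kq$. Otherwise, form the matrix $\tilde A$ with columns $\mathcal A(e_j)$ and solve $\tilde Ad=-F(x_k)$, taking $d=0$ if $\tilde A$ is singular.
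4. If $\|\mathcal A(d)+F(x_k)\|>\eta_kR_k$, go to Step 6.
5. Try $\lambda=1,\frac12,\dots,2^{-Kq}$, in this order. Return $x_k+\lambda d$ as soon as
   $$\|F(x_k+\lambda d)\|\le(1-\lambda/4)R_k. \tag{16}$$
6. Double $K$ and go to Step 2.

Algorithm 4.2 is the complete method, which we call **HSM** (hybrid sparse multisecant).

**Algorithm 4.2** ***HSM***

Input parameters: $x_0\in\mathbb R^n$, an integer $N_0\ge0$, $\Delta>0$ and $\sigma_0>0$.

1. Set $k=0$.
2. If $R_k=0$, stop. Otherwise set $\eta_k=\min\{1/8,\,R_k/R_0\}$.
3. Run H2P from $x_k$ for at most $N_0$ evaluations. If it evaluates a point $y$ with $\|F(y)\|\le\eta_kR_k$ and $\|y-x_k\|\le\Delta R_k$, set $x_{k+1}=y$ and go to Step 5.
4. Compute $x_{k+1}$ by Algorithm 4.1.
5. Increase $k$ by one and go to Step 2.

**Remark 2** Only the budget and the acceptance test of Step 3 enter the analysis. Inside that step GMRES may be restarted, and the tolerances of the nonmonotone line search are arbitrary. In particular, condition (57) of [2] is not needed. □

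### 4.1 Convergence Analysis

We assume Hypothesis 1 and put

$$\omega=m^2L+\frac mr,\qquad h=\omega R_0,\qquad\Lambda=\log_2\Big(2+h+\sigma_0\Big(mL+\frac1r\Big)\Big).$$

In any round with $k+Kq\ge\Lambda+1$, the choice of $\sigma$ ensures that

$$\sigma\le r\qquad\text{and}\qquad\tfrac12mL\sigma\le\eta_k/4. \tag{17}$$

Proposition 4.1 is the usual estimate for a damped inexact Newton step (compare [7, 20]).

**Proposition 4.1** *Let $x_k\in\mathcal L_0$, and suppose that a round satisfying (17) reaches Step 5 of Algorithm 4.1. Then $\|d\|\le\frac54mR_k$. Moreover, every $\lambda\in(0,1]$ with $\lambda\omega R_k\le1/2$ satisfies (16) and*

$$\|F(x_k+\lambda d)\|\le\big(1-\lambda+2\eta_k\lambda+\lambda^2\omega R_k\big)R_k. \tag{18}$$

**Proof** Write $J=J(x_k)$. By (6), (17) and the test in Step 4,

$$\|Jd+F(x_k)\|\le\eta_kR_k+\tfrac14\eta_k\|Jd\|.$$

Since $\eta_k\le1/8$, this gives $\|Jd\|\le\frac54R_k$ and then $\|Jd+F(x_k)\|\le2\eta_kR_k$. Thus $\|d\|\le\frac54mR_k$, and $\lambda\|d\|\le r$ for the stated values of $\lambda$. Now (4) yields (18). The factor in (18) is at most $1-\lambda+\lambda/4+\lambda/2$, which proves (16). ∎

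The next proposition shows that Algorithm 4.1 terminates and bounds its cost.

**Proposition 4.2** *Let $x_k\in\mathcal L_0$. Algorithm 4.1 always returns a point after $O(n+\Lambda\log n)$ evaluations. Its expected number of evaluations is*

$$O\Big(\chi(J(x_k))\log^3n+\big(\Lambda+\log(1/\eta_k)\big)\log n\Big). \tag{19}$$

**Proof** Write $J=J(x_k)$. In either branch of Step 3, a round costs at most $4Kq^2$ evaluations. Consider a round with

$$Kq\ge4(\Lambda+q+2). \tag{20}$$

Then (17) holds. By (6), the map $\mathcal A$ is $\delta$-accurate for $J$ with

$$\delta=\tfrac12n^2mL\sigma\le\eta_k2^{\Lambda+q-Kq}\le\tfrac14\eta_k2^{-3Kq/4}. \tag{21}$$

We first show that the round returns a point whenever

$$\|Jd+F(x_k)\|\le\eta_kR_k/2. \tag{22}$$

Indeed, (22) implies $\|Jd\|\le2R_k$, so the test in Step 4 is passed, by (6) and (17). Also $2^{-Kq}\omega R_k\le2^{-\Lambda-1}h\le1/2$, so the line search succeeds by Proposition 4.1.

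Suppose that $Kq^2\ge n$. Each column of $\tilde A-J$ has norm at most $L\sigma/2$. Hence $\|(\tilde A-J)v\|\le\delta\|Jv\|\le\frac14\eta_k\|Jv\|$ for all $v$. It follows that $\tilde A$ is nonsingular and that $\|Jd+F(x_k)\|\le\frac14\eta_k\|Jd\|$, which implies (22). So every round with (20) and $Kq^2\ge n$ returns a point. Summing the geometric costs up to the first such round proves the first claim, since $q^2=O(n)$.

Suppose now that $Kq^2<n$ and that, besides (20),

$$K\ge2\cdot10^5\chi(J)\,q,\qquad Kq\ge2\log_2(4/\eta_k). \tag{23}$$

Then $G=n^6K\le2^{3q}K\le2^{K/4}$, so $G^{q+2}\le2^{Kq/2}$. By (21) and (23),

$$\delta\le G^{-q-2},\qquad\delta G^{q+1}\le\eta_k/4,\qquad2^{-Kq}G\le\eta_k/4.$$

Proposition 3.2 now gives (22) with probability at least $3/4$.

Let $K_*$ be the least power of two that satisfies (20) and (23). In either branch, a round with $K\ge K_*$ returns a point with conditional probability at least $3/4$. The expected cost is therefore at most

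$$4K_*q^2\Big(1+\sum_{i\ge0}2^i4^{-i}\Big)=12K_*q^2,$$

which is of the order (19). ∎

The main result follows.

**Theorem 1** *Let Hypothesis 1 hold and let $\varepsilon\in(0,1/4]$. For any input parameters, Algorithm 4.2 (HSM) has the following properties. The first two hold for every outcome of the random draws.*

1. *The algorithm is well defined. It either stops at a solution of (1) or generates a sequence that converges Q-quadratically to a solution.*

2. *It reaches $\|F(x_k)\|\le\varepsilon\|F(x_0)\|$ within*
   $$T=O\big(h+\Lambda+\log\log(1/\varepsilon)\big)$$
   *iterations. No iteration uses more than $N_0+O(n+\Lambda\log n)$ evaluations.*

3. *If $\chi(J(x))\le\bar\chi$ on $\mathcal L_0$, the expected number of evaluations needed to reach this accuracy is*
   $$O\Big(\big(\bar\chi\log^3n+\Lambda\log n+N_0\big)\,T+\Lambda\log n\,\log(1/\varepsilon)\Big). \tag{24}$$
   *In particular, if $\kappa_p(J(x))\le\kappa$ on $\mathcal L_0$ for some $p\in[1,\infty]$, then (24) holds with $\bar\chi=\kappa^2n^{\alpha(p)}$.*

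**Proof** Every accepted point reduces the residual, so all iterates lie in $\mathcal L_0$. Proposition 4.2 shows that each iteration ends, with the cost stated in part 2.

Let $k\ge\Lambda+1$, so that (17) holds in every round. We claim that

$$\begin{aligned}R_{k+1}&\le R_k-\frac1{16\omega}&&\text{if }\omega R_k>1/2,\\ R_{k+1}&\le(2\eta_k+\omega R_k)R_k&&\text{if }\omega R_k\le1/2.\end{aligned} \tag{25}$$

Both inequalities are immediate if $x_{k+1}$ comes from Step 3, since then $R_{k+1}\le\eta_kR_k\le R_k/8$. Otherwise we use Proposition 4.1. In the first case, the accepted $\lambda$ equals 1 or is half of a rejected value. Thus $\lambda\ge1/(4\omega R_k)$, and (16) gives the claim. In the second case $\lambda=1$ is accepted, and (18) gives the claim.

The first case of (25) occurs at most $16h$ times. Once the second case occurs, it persists. Put $u_k=(2/R_0+\omega)R_k$. In the second case,

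$$u_k\le5/2,\qquad u_{k+1}\le\min\{3/4,\,u_k\}\,u_k.$$

After six such iterations $u_k\le1/2$, and from then on $\log(1/u_k)$ at least doubles at each iteration. Since $R_k\le u_kR_0$, part 2 follows.

For $k\ge\Lambda+1$ we have $\|x_{k+1}-x_k\|\le\max\{\Delta,2m\}R_k$, and $\sum_kR_k<\infty$. An infinite sequence of iterates therefore converges to a zero $x_*$ of $F$. As $x_*\in\mathcal L_0$, the matrix $J(x_*)$ is nonsingular. So $\|x_k-x_*\|$ and $R_k$ are comparable for large $k$, and $u_{k+1}\le u_k^2$ proves part 1.

For part 3, we bound the sum of $\log(1/\eta_k)$ over the iterations with $R_k>\varepsilon R_0$. They fall into three groups.

- The iterations with $k<\Lambda+1$, and the six iterations mentioned above, contribute $O(\log(1/\varepsilon))$ each.
- Those in the first case of (25) have $R_0/R_k<2h$ and contribute $O(\Lambda)$ each.
- In the remaining ones, $R_0/R_k=(2+h)/u_k$. The numbers $\log(1/u_k)$ at least double and stay below $\log(1/\varepsilon)$, so their sum is at most $2\log(1/\varepsilon)$.

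The total is $O(\Lambda T+\Lambda\log(1/\varepsilon))$ for every outcome. Applying (19) conditionally on the past of each iteration and summing gives (24). ∎

**Remark 3** With the maximum norm as working norm, all the constants can be independent of $n$ for dense, nonsymmetric and nonmonotone systems. Consider maps $x\mapsto\Pi x+W\varphi(x)$, where $\Pi$ is a signed permutation matrix, $\|W\|_\infty\le1/2$, and $\varphi$ acts componentwise with $|\varphi'|,|\varphi''|\le1$. Let $F$ be a composition of a fixed number of such maps, minus a constant vector, and let $\|F(x_0)\|_\infty$ be bounded. For fixed input parameters, (24) is then of order

$$\log^3n\,\log\log(1/\varepsilon)+\log n\,\log(1/\varepsilon).$$

This class contains the shift example of Section 2, on which H2P needs $n$ evaluations. □

## 5 Lower bounds

The lower bounds use affine maps $F(x)=Ax-b$ and $x_0=0$. Hypothesis 1 then holds with $L=0$ and $r=\infty$, so $h=0$ and $\Lambda=1$. For fixed $\varepsilon$ and $N_0$, the bound (24) is of order $\kappa_p(A)^2n^{\alpha(p)}\log^3n$.

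To show that this power of $n$ is optimal, we use the following result.

**Proposition 5.1** ([8, Theorem 3.3(a)]) *Let $Q$ be a Haar-distributed orthogonal $D\times D$ matrix, with $D$ larger than an absolute constant. An algorithm that accesses $Q$ only through products $Qv$, and finds $x$ with $\|Qx-e_1\|_2\le1/2$ with probability at least $2/3$, requires $\lceil D/2\rceil$ products.*

We place this problem in a complemented, nearly Euclidean subspace of $\ell_p^n$. The existence of such subspaces of dimension proportional to $n^{\alpha(p)}$ is classical (see [11]).

**Theorem 2** *Let $1<p<\infty$ and $p_*=\max\{p,p/(p-1)\}$, and let $n^{\alpha(p)}$ exceed an absolute constant. Suppose that a randomized method uses at most $N$ evaluations and, for every affine map with $\kappa_p(A)\le81p_*$, returns with probability at least $2/3$ a point satisfying*

$$\|F(x)\|_p\le\frac{\|F(0)\|_p}{8\sqrt{p_*}}.$$

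*Then $N\ge n^{\alpha(p)}/10$.*

**Proof** Let $D=\lfloor n^{\alpha(p)}/4\rfloor$. We first construct $U\in\mathbb R^{n\times D}$ and $V\in\mathbb R^{D\times n}$ such that

$$VU=I,\qquad\|U\|_{2\to p}\|V\|_{p\to2}\le4\sqrt{p_*}. \tag{26}$$

Let $p\ge2$. For a standard Gaussian matrix $U$ and a standard Gaussian vector $g\in\mathbb R^n$, Gordon's inequalities [12] give

$$\mathbb E\|U\|_{2\to p}\le\mathbb E\|g\|_p+\sqrt D<2\sqrt p\,n^{1/p},\qquad\mathbb E\,s_{\min}(U)\ge\sqrt n-\sqrt D\ge\tfrac12\sqrt n,$$

where $s_{\min}$ is the least singular value. Hence some $U$ satisfies $\|U\|_{2\to p}<4\sqrt p\,n^{1/p-1/2}s_{\min}(U)$. Its pseudoinverse $V$ has $\|V\|_{p\to2}\le n^{1/2-1/p}/s_{\min}(U)$, and (26) follows. For $p<2$, take the pair $(V^\top,U^\top)$ built from the conjugate exponent.

For an orthogonal $D\times D$ matrix $Q$, set

$$A=I+U(Q-I)V,\qquad b=Ue_1.$$

Then $A^{-1}=I+U(Q^\top-I)V$, so $\kappa_p(A)\le(1+8\sqrt{p_*})^2\le81p_*$. One product with $Q$ suffices to evaluate $F$. Moreover $VF(x)=QVx-e_1$, so a point with the stated accuracy satisfies

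$$\|Q(Vx)-e_1\|_2\le\frac{\|V\|_{p\to2}\|U\|_{2\to p}}{8\sqrt{p_*}}\le\frac12.$$

Proposition 5.1 gives $N\ge D/2\ge n^{\alpha(p)}/10$. ∎

The last theorem shows that randomization is necessary for the polylogarithmic bound. The proof is a resisting-oracle argument in the manner of [19].

**Theorem 3** *Let $N\ge1$ satisfy $2N(N+1)\le n$. For every deterministic method there is an affine map such that, for all $p\in[1,\infty]$, we have $\kappa_p(A)\le25$ and the first $N$ points $x^1,\dots,x^N$ evaluated by the method satisfy $\|F(x^t)\|_p\ge\|F(0)\|_p$.*

**Proof** Choose disjoint blocks $I_0,\dots,I_N$ of $s=2N$ coordinates each. Let $u_0$ be the indicator vector of $I_0$ and set $b=u_0$.

When the method asks for $F(x^t)$, let $u_t$ be a vertex of the polytope of vectors that are supported on $I_t$, have entries in $[-1,1]$, and are orthogonal to $x^1,\dots,x^t$. At least $s-t$ of its entries equal $\pm1$, so $\|u_t\|_2^2\ge s/2$. Give the answer

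$$x^t-b+\sum_{i=0}^{t-1}\frac{u_i^\top x^t}{\|u_i\|_2^2}\,(u_{i+1}-u_i). \tag{27}$$

After $N$ answers, let $U$ have columns $u_0,\dots,u_N$ and let $V$ have rows $u_i^\top/\|u_i\|_2^2$. The supports are disjoint, so

$$VU=I,\qquad\|U\|_p\le s^{1/p},\qquad\|V\|_p\le2s^{-1/p}.$$

Let $S$ be the cyclic shift $e_i\mapsto e_{i+1}$, with indices modulo $N+1$, and put $A=I+U(S-I)V$. Then $A^{-1}=I+U(S^{-1}-I)V$, and both matrices have $\ell_p$ norm at most 5.

Since $u_i^\top x^t=0$ for $i\ge t$, each answer (27) equals $Ax^t-b$. The component of index 0 of $VF(x^t)=SVx^t-e_0$ is $(Vx^t)_N-1=-1$. In other words, $u_0^\top F(x^t)=-s$. Hölder's inequality gives $\|F(x^t)\|_p\ge s^{1/p}=\|F(0)\|_p$. ∎

## 6 Final remarks

Under the assumptions on $F$ made in [2, Theorem 2], Algorithm 4.2 converges globally and quadratically. If the Jacobian also has a bounded $\ell_p$ condition number on the level set, the factor $n$ in the cost of an iteration drops to $n^{\alpha(p)}\log^3n$ in expectation. Theorem 2 shows that no method achieves a smaller power of $n$.

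The lower bounds do not settle the logarithmic factors, the dependence on $h$, or the exponent of the condition number. Some power of the condition number is needed. Indeed, an orthogonal $D\times D$ block completed by an identity block has $\kappa_\infty\le D$, and halving its Euclidean residual takes $D/2$ evaluations by Proposition 5.1. For $p=\infty$ the best exponent therefore lies between 1 and 2.

The results concern evaluations in exact arithmetic. Each call of Algorithm 3.1 solves $nq$ linear programs, so the method is aimed at problems in which $F$ is expensive. Proposition 3.2 requires products accurate to $O(\log n\,\log(nK))$ digits, and Algorithm 4.1 uses even smaller difference steps so that it needs no problem constants. The numerical constants are large, and we have not tested the method in floating-point arithmetic.
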